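# A short proof of weak convergence for minimum distance estimators of the Pickands dependence function

Claude

*Autonomous unpublished manuscript*

**Titre :** Une preuve courte de la convergence faible des estimateurs du minimum de distance de la fonction de dépendance de Pickands

**Abstract:** We give a short proof of the limit theorem of Berghaus, Bücher and Dette for minimum distance estimators of a multivariate Pickands dependence function. As in their result, the copula dominates the independence copula and satisfies a first-order smoothness condition, and the weight function satisfies an integrability condition. One elementary inequality for the logarithm shows that the estimation error is a bounded linear image of the empirical copula process, up to a negligible remainder. The argument involves no splitting of the integral, no interchange of limits and no functional delta method. It also shows that the empirical copula may be floored at $n^{-\gamma}$ for any $\gamma>1/2$, whereas the original theorem bounds $\gamma$ from above.

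**Résumé :** Nous donnons une preuve courte du théorème limite de Berghaus, Bücher et Dette, sous leurs hypothèses de dépendance positive, de régularité et d'intégrabilité. Elle repose sur une inégalité élémentaire pour le logarithme et vaut pour tout seuil $n^{-\gamma}$ avec $\gamma>1/2$.

**Keywords:** Pickands dependence function, minimum distance estimation, empirical copula process, linearization

**AMS 2000 subject classifications:** 62G20, 62G32, 62G05

## 1. Introduction

Let $C$ be the copula of a $d$-dimensional random vector with continuous margins, $d\ge2$. For $y\in(0,1)$ and $\boldsymbol t$ in the simplex $\Delta_{d-1}=\{\boldsymbol t\in[0,1]^{d-1}\mid t_1+\dots+t_{d-1}\le1\}$, write

$$y^{\boldsymbol t}=(y^{1-t_1-\dots-t_{d-1}},y^{t_1},\dots,y^{t_{d-1}}).$$

Extreme-value copulas are the copulas of the form $C(y^{\boldsymbol t})=y^{A(\boldsymbol t)}$, and the exponent $A:\Delta_{d-1}\to[1/d,1]$ is known as the Pickands dependence function.

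The classical estimators of $A$ in [Pickands, 1981] and [Capéraà et al., 1997] presuppose known margins. Their rank-based versions were analyzed in [Genest and Segers, 2009] and [Gudendorf and Segers, 2012]. Bücher, Dette and Volgushev [Bücher et al., 2011] took a different route for $d=2$ and fitted $A(\boldsymbol t)\log y$ to the logarithm of the empirical copula by weighted least squares. Berghaus, Bücher and Dette [Berghaus et al., 2013] extended this method to arbitrary dimension. Their main result, Theorem 3.1, is the weak convergence of the resulting estimators. A version for block maxima of a time series is Theorem 3.7 in [Bücher and Segers, 2014].

The difficulty in these results is that the logarithm is singular at zero, while $C(y^{\boldsymbol t})\to0$ as $y\to0$. The proof in [Berghaus et al., 2013] starts from the weak convergence of the empirical copula process [Segers, 2012]. It restricts the integral over $y$ to $[1/i,1]$, applies the functional delta method there, and lets $i\to\infty$ by means of an approximation lemma for double sequences. This requires the integral over $(0,1/i)$ to be asymptotically negligible, a step for which the reader is referred to the bivariate arguments of [Bücher et al., 2011]. Proofs for related estimators were later simplified by weighted weak convergence of the empirical copula process [Berghaus et al., 2017]. That tool assumes second-order derivatives of $C$, which are not available here.

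The purpose of this note is to show that the neighborhood of zero needs no separate treatment. The empirical copula is floored at $n^{-\gamma}$ before its logarithm is taken. We bound the error in linearizing the logarithm by the $p$th power of the relative error, where $1<p\le2$, and the floor enters this bound only through a factor $1+\gamma\log n$. The standardized remainder is then of order $n^{-(p-1)/2}\log n$. Apart from standard rules for weak convergence, the only result we quote is the theorem of Segers from which the original proof also starts. It concerns the unweighted supremum norm and involves neither logarithms nor relative errors.

Linearizing a functional and bounding the remainder by a power of a supremum norm is a classical technique, see [Serfling, 1980, Chapter 6]. Our inequality is akin to those which compare the Kullback–Leibler divergence with Hellinger or $\chi^2$ divergences under a bounded likelihood ratio, see [Birgé and Massart, 1998, (7.6)] and [Sason and Verdú, 2016, Theorem 9]. Our contribution is the observation that a bound of this kind, with the exponent matched to the weight function, replaces the entire approximation argument.

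Section 2 contains the notation and the inequality. The limit theorem is stated in Section 3. Section 4, which is not needed for that theorem, treats the associated test statistic by the same method. The two theorems are proved in Section 5.

## 2. The best approximation and an inequality for the logarithm

We assume throughout that $C\ge\Pi$, where $\Pi(\boldsymbol u)=u_1\cdots u_d$. Every extreme-value copula has this property. Since $\Pi(y^{\boldsymbol t})=y$, it gives

$$y\le C(y^{\boldsymbol t})\le1. \tag{2.1}$$

Let $h:(0,1)\to[0,\infty)$ be a measurable weight function, put $h^*(y)=h(y)\log^2y$, and suppose that $B_h=\int_0^1h^*(y)\,dy$ is positive and finite. Following [Berghaus et al., 2013], define

$$M_h(C,A)=\int_{\Delta_{d-1}}\int_0^1\{\log C(y^{\boldsymbol t})-A(\boldsymbol t)\log y\}^2h(y)\,dy\,d\boldsymbol t$$

and the least squares coefficient

$$A^*(\boldsymbol t)=\int_0^1\log C(y^{\boldsymbol t})\,\omega(y)\,dy,\qquad\text{where}\quad\omega(y)=\frac{h^*(y)}{B_h\log y}. \tag{2.2}$$

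By (2.1) we have $0\le\log C(y^{\boldsymbol t})/\log y\le1$, so $A^*$ is well defined and takes values in $[0,1]$. For an extreme-value copula it is the Pickands dependence function.

The following lemma is the only auxiliary result we need.

**Lemma 2.1.** *Let $0<\varepsilon\le1$ and $1\le p\le2$. If $1+x\ge\varepsilon$, then*

$$0\le x-\log(1+x)\le\log(e/\varepsilon)\,|x|^p.$$

*Proof.* The lower bound holds by concavity. If $x>1$, then $x-\log(1+x)\le x\le x^p$. Otherwise $|x|\le1$, and hence $x^2\le|x|^p$. For $s\in[0,1]$, the number $1+sx=(1-s)+s(1+x)$ is at least $1-s$ and at least $\varepsilon$. Therefore

$$\int_0^1\frac{ds}{1+sx}\le\int_0^1\frac{ds}{(1-s)\vee\varepsilon}=\log(e/\varepsilon), \tag{2.3}$$

and the assertion follows from the identity $x-\log(1+x)=x^2\int_0^1s(1+sx)^{-1}\,ds$. $\square$

## 3. Weak convergence of the estimators

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent and identically distributed, with continuous margins and copula $C$. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. The empirical copula and its floored version are

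$$C_n(\boldsymbol u)=\frac1n\sum_{i=1}^n\mathbb I\Big\{\frac{R_{i1}}{n+1}\le u_1,\dots,\frac{R_{id}}{n+1}\le u_d\Big\},\qquad\tilde C_n=C_n\vee n^{-\gamma},$$

where $\gamma>1/2$. Inserting $\tilde C_n$ into (2.2) gives the minimum distance estimator

$$\hat A_{n,h}(\boldsymbol t)=\int_0^1\log\tilde C_n(y^{\boldsymbol t})\,\omega(y)\,dy.$$

The smoothness assumption on the copula is that, for $j=1,\dots,d$,

$$\partial_jC\ \text{ exists and is continuous on }\ \{\boldsymbol u\in[0,1]^d\mid0<u_j<1\}. \tag{3.1}$$

Under (3.1), Proposition 3.1 in [Segers, 2012] states that $\sqrt n(C_n-C)\rightsquigarrow\mathbb G_C$ in $\ell^\infty([0,1]^d)$, where $\rightsquigarrow$ denotes weak convergence. The limit has continuous paths and is given by

$$\mathbb G_C(\boldsymbol u)=\mathbb B_C(\boldsymbol u)-\sum_{j=1}^d\partial_jC(\boldsymbol u)\,\mathbb B_C(1,\dots,1,u_j,1,\dots,1).$$

Here $\mathbb B_C$ is centered Gaussian with covariance $C(\boldsymbol u\wedge\boldsymbol v)-C(\boldsymbol u)C(\boldsymbol v)$, and the $j$th summand is zero if $u_j\in\{0,1\}$. Segers' version of the empirical copula uses the rank thresholds $\lceil nu_j\rceil$ in place of $\lfloor(n+1)u_j\rfloor$. These differ by at most one, so the two versions almost surely differ by at most $d/n$ and have the same limit.

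Since $\sqrt n\,\|\tilde C_n-C_n\|_\infty\le n^{1/2-\gamma}\to0$, we also have

$$\tilde{\mathbb C}_n:=\sqrt n(\tilde C_n-C)\rightsquigarrow\mathbb G_C,\qquad\text{and in particular}\quad\|\tilde{\mathbb C}_n\|_\infty=O_P(1). \tag{3.2}$$

The paths of these processes lie in the subspace $\mathbb D\subset\ell^\infty([0,1]^d)$ of bounded Borel functions, so (3.2) holds in $\mathbb D$ as well [van der Vaart and Wellner, 1996, Theorem 1.3.10].

**Theorem 3.1.** *Let $C\ge\Pi$ satisfy (3.1), and suppose that*

$$\int_0^1h^*(y)(-\log y)^{-1}y^{-\lambda}\,dy<\infty \tag{3.3}$$

*for some $\lambda>1$. Then, for every $\gamma>1/2$ and as $n\to\infty$,*

$$\sqrt n(\hat A_{n,h}-A^*)\rightsquigarrow\mathbb A_{C,h}\qquad\text{in }\ell^\infty(\Delta_{d-1}),$$

*where*

$$\mathbb A_{C,h}(\boldsymbol t)=B_h^{-1}\int_0^1\frac{\mathbb G_C(y^{\boldsymbol t})}{C(y^{\boldsymbol t})}\,\frac{h^*(y)}{\log y}\,dy.$$

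**Remark 3.2.**

a) This contains Theorem 3.1 of [Berghaus et al., 2013], which assumes in addition that $\|h^*/\log\|_\infty<\infty$ and $\gamma<\lambda/2$. The first of these assumptions is already absent from the block maxima result in [Bücher and Segers, 2014], but the second is kept there.

b) For $h(y)=-y^k/\log y$ with $k>0$, condition (3.3) means $\lambda<1+k$. For the value $k=1/2$ used in the simulations of those papers, the earlier theorems thus require $\gamma<3/4$. Theorem 3.1 also admits $\gamma=1$, for which the floor changes only the zeros of $C_n$.

c) Independence of the observations and condition (3.1) enter the proof only through (3.2). As with the original theorem, the conclusion therefore holds for serially dependent data whenever the empirical copula process converges weakly to a limit with continuous paths. That limit then takes the place of $\mathbb G_C$. See [Bücher and Volgushev, 2013] for results of this type.

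## 4. The test statistic for extreme-value dependence

The test of [Berghaus et al., 2013] rejects extreme-value dependence when $M_h(\tilde C_n,\hat A_{n,h})$ is large. The estimate behind Theorem 3.1 also yields the limit distributions of this statistic. The next result contains Theorems 4.2 and 4.3 of that paper, again without an upper bound on $\gamma$.

**Theorem 4.1.** *Let $C\ge\Pi$ satisfy (3.1), let $\gamma>1/2$, and suppose that $\int_0^1h(y)y^{-\lambda}\,dy<\infty$ for some $\lambda>1$.*

*a) If $C$ is an extreme-value copula and $\lambda>2$, then*

$$nM_h(\tilde C_n,\hat A_{n,h})\rightsquigarrow\int_{\Delta_{d-1}}\int_0^1\Big\{\frac{\mathbb G_C(y^{\boldsymbol t})}{C(y^{\boldsymbol t})}\Big\}^2h(y)\,dy\,d\boldsymbol t-B_h\int_{\Delta_{d-1}}\mathbb A_{C,h}^2(\boldsymbol t)\,d\boldsymbol t.$$

*b) In general, with $\rho(y,\boldsymbol t)=\log C(y^{\boldsymbol t})-A^*(\boldsymbol t)\log y$,*

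$$\sqrt n\{M_h(\tilde C_n,\hat A_{n,h})-M_h(C,A^*)\}\rightsquigarrow2\int_{\Delta_{d-1}}\int_0^1\frac{\mathbb G_C(y^{\boldsymbol t})}{C(y^{\boldsymbol t})}\,\rho(y,\boldsymbol t)\,h(y)\,dy\,d\boldsymbol t.$$

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Put $p=\lambda\wedge2\in(1,2]$. By (3.3), the constant $K=\int_0^1|\omega(y)|\,y^{-p}\,dy$ is finite. By (2.1), the linear map

$$T:\mathbb D\to\ell^\infty(\Delta_{d-1}),\qquad(Tf)(\boldsymbol t)=\int_0^1\frac{f(y^{\boldsymbol t})}{C(y^{\boldsymbol t})}\,\omega(y)\,dy,$$

has norm at most $K$. Hence (3.2) and the continuous mapping theorem give $T\tilde{\mathbb C}_n\rightsquigarrow T\mathbb G_C=\mathbb A_{C,h}$.

Again by (2.1), the relative error $x_n=\tilde C_n(y^{\boldsymbol t})/C(y^{\boldsymbol t})-1$ satisfies

$$1+x_n\ge n^{-\gamma}\qquad\text{and}\qquad|x_n|\le\frac{\|\tilde{\mathbb C}_n\|_\infty}{\sqrt n\,y}. \tag{5.1}$$

Apply Lemma 2.1 with $\varepsilon=n^{-\gamma}$ and multiply by $\sqrt n$. For all $y\in(0,1)$ and $\boldsymbol t\in\Delta_{d-1}$, this gives

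$$\Big|\sqrt n\log\frac{\tilde C_n(y^{\boldsymbol t})}{C(y^{\boldsymbol t})}-\frac{\tilde{\mathbb C}_n(y^{\boldsymbol t})}{C(y^{\boldsymbol t})}\Big|\le r_n\,y^{-p},\qquad r_n=\frac{1+\gamma\log n}{n^{(p-1)/2}}\,\|\tilde{\mathbb C}_n\|_\infty^p. \tag{5.2}$$

Since $p>1$, we have $r_n=o_P(1)$ by (3.2). Integrating (5.2) against $|\omega(y)|\,dy$, we obtain

$$\big\|\sqrt n(\hat A_{n,h}-A^*)-T\tilde{\mathbb C}_n\big\|_\infty\le Kr_n=o_P(1),$$

and Slutsky's lemma completes the proof. $\square$

**Remark 5.1.** The weight enters the estimates only through $K$. The same lines therefore apply to a measurable weight $\omega(y,\boldsymbol t)$ with $\sup_{\boldsymbol t}\int_0^1|\omega(y,\boldsymbol t)|\,y^{-\lambda}\,dy<\infty$ for some $\lambda>1$. This covers the more general Theorem 6.1 of [Berghaus et al., 2013]. Note also that (5.2) does not involve the weight and holds for every $p\in(1,2]$.

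### 5.2. Proof of Theorem 4.1

Let $\mu$ be the finite measure $h(y)\,dy\,d\boldsymbol t$ on $(0,1)\times\Delta_{d-1}$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu)$. We identify a function $f$ on the unit cube with $(y,\boldsymbol t)\mapsto f(y^{\boldsymbol t})$. Then $\log C$ and $\log\tilde C_n$ belong to $L^2(\mu)$, because their absolute values are at most $|\log y|$ and $\gamma\log n$, respectively.

The operator

$$(Pg)(y,\boldsymbol t)=B_h^{-1}\log y\int_0^1g(z,\boldsymbol t)\log(z)\,h(z)\,dz$$

is the orthogonal projection onto the functions of the form $a(\boldsymbol t)\log y$ in $L^2(\mu)$. By definition, $P\log C=A^*\log y$ and $P\log\tilde C_n=\hat A_{n,h}\log y$. With $Q=I-P$ and $\ell_n=\log(\tilde C_n/C)$, we thus have

$$\rho=Q\log C,\qquad M_h(C,A^*)=\|\rho\|_2^2,\qquad M_h(\tilde C_n,\hat A_{n,h})=\|\rho+Q\ell_n\|_2^2. \tag{5.3}$$

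*Part a).* Take $p=(\lambda/2)\wedge2\in(1,2]$, so that $y^{-p}\in L^2(\mu)$. By (2.1), the linear map $f\mapsto f/C$ is bounded from $\mathbb D$ to $L^2(\mu)$. Hence (3.2) and (5.2) give $\sqrt n\,\ell_n\rightsquigarrow\mathbb G_C/C$ in $L^2(\mu)$. For an extreme-value copula $\rho=0$, and so

$$nM_h(\tilde C_n,\hat A_{n,h})=\|Q\sqrt n\,\ell_n\|_2^2\rightsquigarrow\|Q(\mathbb G_C/C)\|_2^2=\|\mathbb G_C/C\|_2^2-\|P(\mathbb G_C/C)\|_2^2.$$

This is the asserted limit, since $P(\mathbb G_C/C)=\mathbb A_{C,h}\log y$.

*Part b).* Take $1<p<\lambda\wedge2$, so that $y^{-p}$ and $|\log y|\,y^{-p}$ are $\mu$-integrable. By (5.3) and $Q\rho=\rho$,

$$\sqrt n\{M_h(\tilde C_n,\hat A_{n,h})-M_h(C,A^*)\}=2\langle\rho,\sqrt n\,\ell_n\rangle+\sqrt n\,\|Q\ell_n\|_2^2.$$

We have $|\rho|\le|\log y|$, because $\log C(y^{\boldsymbol t})/\log y$ and $A^*(\boldsymbol t)$ both lie in $[0,1]$. By (5.2), the first term therefore equals $2\int\rho\,\tilde{\mathbb C}_n/C\,d\mu+o_P(1)$. The integral is a bounded linear functional of $\tilde{\mathbb C}_n$, so by (3.2) this term converges weakly to the asserted limit.

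For the second term, note that under the assumptions of Lemma 2.1,

$$\log^2(1+x)\le\log^2(e/\varepsilon)\,|x|^p.$$

For $|x|\le1$ this follows from $\log(1+x)=x\int_0^1(1+sx)^{-1}\,ds$ and (2.3). For $x>1$ it follows from $\log(1+x)\le\int_0^x(2\sqrt s)^{-1}\,ds=\sqrt x$. Together with (5.1), we obtain

$$\sqrt n\,\|Q\ell_n\|_2^2\le\sqrt n\,\|\ell_n\|_2^2\le\frac{(1+\gamma\log n)^2}{n^{(p-1)/2}}\,\|\tilde{\mathbb C}_n\|_\infty^p\int y^{-p}\,d\mu=o_P(1).\qquad\square$$

## References

[Berghaus et al., 2013] Berghaus, B., Bücher, A., and Dette, H. (2013). Minimum distance estimators of the Pickands dependence function and related tests of multivariate extreme-value dependence. *Journal de la Société Française de Statistique*, 154(1):116–137.

[Berghaus et al., 2017] Berghaus, B., Bücher, A., and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli*, 23(1):743–772.

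[Birgé and Massart, 1998] Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3):329–375.

[Bücher et al., 2011] Bücher, A., Dette, H., and Volgushev, S. (2011). New estimators of the Pickands dependence function and a test for extreme-value dependence. *Ann. Statist.*, 39(4):1963–2006.

[Bücher and Segers, 2014] Bücher, A. and Segers, J. (2014). Extreme value copula estimation based on block maxima of a multivariate stationary time series. *Extremes*, 17(3):495–528.

[Bücher and Volgushev, 2013] Bücher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *J. Multivariate Anal.*, 119:61–70.

[Capéraà et al., 1997] Capéraà, P., Fougères, A.-L., and Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas. *Biometrika*, 84(3):567–577.

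[Genest and Segers, 2009] Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.*, 37(5B):2990–3022.

[Gudendorf and Segers, 2012] Gudendorf, G. and Segers, J. (2012). Nonparametric estimation of multivariate extreme-value copulas. *J. Statist. Plann. Inference*, 142(12):3073–3085.

[Pickands, 1981] Pickands, III, J. (1981). Multivariate extreme value distributions. *Bull. Inst. Internat. Statist.*, 49:859–878.

[Sason and Verdú, 2016] Sason, I. and Verdú, S. (2016). $f$-divergence inequalities. *IEEE Trans. Inform. Theory*, 62(11):5973–6006.

[Segers, 2012] Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, 18(3):764–782.

[Serfling, 1980] Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

[van der Vaart and Wellner, 1996] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
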